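# A Temporal Network Embedding Method without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

ATNMF, proposed by Li, maintains a rank-$k$ approximation of the pre-log DeepWalk matrix $M$ of an undirected temporal network. Its multi-step error bound can grow exponentially with the number of events. We design randomised update schemes whose error bounds depend only on the current network. We assume that edge weights are at least 1, that the filter gives positive weight to one-step walks, and that the event stream is independent of the random choices.

At any given time, with probability $1-\delta$, our error before and after the truncated logarithm is at most the optimal rank-$k$ error of $M$ plus $\varepsilon$ times the static NetMF bound. For a fixed filter, $\varepsilon$ and $\delta$, and with the network stored, a unit-weight edge update takes expected time $O(k^3)$. On simple graphs with $n$ nodes and fixed parameters, the same bound is reached in one pass with $\widetilde O(n^{3/2})$ bits of online memory. For $k\ge6$ we prove that the pre-log bound requires $\Omega(n^{3/2})$ bits.

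We also maintain a rank-$k$ factorisation of the logged matrix itself, with Frobenius error within $\varepsilon n$ of the optimum. For fixed parameters, its expected cost per unit-weight update is polylogarithmic in the volume, times the ratio of average to minimum degree.

## Chapter 1. Introduction

Network embedding represents the nodes of a graph by short vectors, which then serve as input for tasks such as link prediction. NetMF [1] obtains these vectors by forming a matrix $M$ of averaged random-walk probabilities, taking a truncated entrywise logarithm, and factorising the result. When the network evolves, the difficulty is to keep the factorisation accurate without recomputing it.

Three families of methods are relevant. *Projection methods* update a truncated decomposition [2, 3, 4], and may be restarted when the error becomes large [5]. ATNMF [6] belongs to this family and gives an explicit multi-step bound for the NetMF matrix. *Sketching methods* give relative-error approximations of a matrix that receives additive updates [7], but $M$ is not linear in the edge weights. Spectral sparsifiers [8, 9] do apply to random-walk matrices, with an additive error that does not shrink when $M$ is close to low rank. *Propagation methods* maintain personalised PageRank vectors [10], and have been used to embed a chosen subset of nodes [11, 12].

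### 1.1 Motivation

The main theorem of [6], Theorem 9 there, adds a term for each event and multiplies the accumulated error whenever a degree drops. It then raises the result to a power as large as $T-1$, where $T$ is the window size. Static NetMF has a bound $\mathcal B$ that depends only on the current network. We ask whether a temporal method can match $\mathcal B$ after arbitrarily many events, and what time and memory this takes. We know of no earlier scheme that does so with update and query times independent of the network size.

### 1.2 Contributions and Structure

All results are for the model of Section 2.1, whose main assumptions were listed in the abstract. Write $\tau_k(M)$ for the least Frobenius error of a rank-$k$ approximation of $M$.

1. **No accumulation (Theorem 2).** The bound of [6] is replaced by $\tau_k(M)+\varepsilon\mathcal B$. For the uniform filter this is at most $2(1+\varepsilon)/(T+1)$ times the old bound, on every stream and at every step. The expected cost of an event depends on its size, but not on the network size or the number of earlier events.
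2. **The memory required (Theorems 3 and 5).** On simple graphs, for fixed parameters with $k\ge6$, the online memory needed for this bound on the pre-log error is $n^{3/2}$, up to logarithmic factors. With integer weights of size $O(n)$ it is $\Omega(n^2)$.
3. **The embedding itself (Theorem 4).** We maintain a factorisation of the true logged matrix within $\varepsilon n$ of optimal, at a cost proportional to the ratio of average to minimum degree. Given a singular value gap of at least $\varepsilon n$, we also bound the error of the inner product of every pair of node vectors.

Unlike ATNMF, the schemes are randomised, and those of Theorems 2 and 4 store the network. Constants are not optimised and no experiments are reported.

Chapter 2 gives the background and Chapter 3 analyses the filter. Chapter 4 presents the update schemes, Chapter 5 treats the embedding, and Chapter 6 proves the lower bounds. Chapter 7 concludes.

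## Chapter 2. Background

In this chapter, we fix the model and recall the bound to be improved.

### 2.1 Temporal Network Model

**Definition 1 (Network).** A network has $n$ nodes, none isolated, and a symmetric adjacency matrix $A$ with $m$ nonzero entries, each at least 1. Its degrees are $d_i=\sum_jA_{ij}$, and we write
$$D=\operatorname{diag}(d_i),\qquad \mathrm{vol}=\sum_id_i,\qquad P=D^{-1}A,\qquad S=D^{-1/2}AD^{-1/2}.$$

**Definition 2 (Event).** An event replaces $A$ by $A'$, and may add or remove one node together with its edges. Its size is
$$z=\sum_{i,j:\ A'_{ij}\ne A_{ij}}\max\{1,|A'_{ij}-A_{ij}|\}.$$

This covers node updates and edge updates as in [6]. Inserting or deleting a unit-weight edge has size 2. The stream is fixed independently of the random choices of the algorithm. As in [6], running times count exact arithmetic operations, and a small eigendecomposition has cubic cost. Throughout, $\varepsilon,\delta\in(0,1)$.

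For a matrix $Y$, let $[Y]_k$ be a best rank-$k$ approximation and $\tau_k(Y)=\|Y-[Y]_k\|_F$. We often use
$$\tau_k(Y_1YY_2)\le\|Y_1\|_2\,\tau_k(Y)\,\|Y_2\|_2. \tag{2.1}$$

### 2.2 From NetMF to ATNMF

A filter is a polynomial $f(x)=\sum_{r=1}^Tw_rx^r$ with $w_r\ge0$ and $\sum_rw_r=1$. We assume $w_1>0$. This holds for the uniform filter $w_r=1/T$ and for every family in Table 3.1 of [6]. Put $\mu=\sum_rrw_r$. With $b\ge1$ negative samples, define
$$M=\frac{\mathrm{vol}}bD^{-1/2}f(S)D^{-1/2}=\frac{\mathrm{vol}}b\sum_rw_rP^rD^{-1},\qquad L=\log^+M.$$
Here $\log^+x=\log\max(x,1)$ acts entrywise and is 1-Lipschitz. The static bound of [1], for the best choice of $k$ eigenpairs, is
$$\mathcal B=\frac{\mathrm{vol}}{b\,d_{\min}}\,\tau_k(f(S)).$$
By (2.1), $\tau_k(M)\le\mathcal B$. Since $\|S\|_2\le1$ and $|f(x)|\le|x|$ on $[-1,1]$, we also have
$$\tau_k(f(S))\le\tau_k(S). \tag{2.2}$$

**Theorem 1 (Li [6], Theorem 9).** *Let $e_0$ be the Frobenius error of the initial rank-$k$ approximation of $S$, and let $e_{t+1}=\beta_t^2e_t+B_t$. After $s\ge1$ events, the approximation $\widehat M$ of ATNMF satisfies*
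$$\|L-\log^+\widehat M\|_F\le R_s:=\frac{\mathrm{vol}}{b\,d_{\min}}\;e_s\sum_{r=1}^Trw_r\big(1+\beta_{s-1}^2e_{s-1}\big)^{r-1}.$$

Here $\beta_t$ bounds the norm of $W_t=D_{t+1}^{-1/2}D_t^{1/2}$, and $B_t$ is an explicit upper bound on the Frobenius norm of $D_{t+1}^{-1/2}(A_{t+1}-A_t)D_{t+1}^{-1/2}$. Matrices are padded with zeros when a node arrives. The proof in [6] proceeds by bounding $\|M-\widehat M\|_F$.

**Lemma 1.** *For every stream and every $s\ge1$, $R_s\ge\mu\mathcal B$.*

*Proof.* We have $\|S_{t+1}-W_tS_tW_t\|_F\le B_t$, so $\tau_k(S_{t+1})\le\beta_t^2\tau_k(S_t)+B_t$. By induction $\tau_k(S_s)\le e_s$. The claim follows from (2.2). □

The gap can be exponential. If one unit edge is repeatedly inserted and deleted at a node of degree one, then $\beta_t^2\ge2$ at each deletion. Thus $e_s$ grows at least like $2^{s/2}$, although the network alternates between two states.

## Chapter 3. The Filter and the Spectral Tail

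In this chapter, we reduce the problem to approximating $S$ in spectral norm. The obstacle is that a sketch of $S$ has error proportional to the tail of $S$, whereas $\mathcal B$ contains the smaller tail of $f(S)$. The filter may even vanish at large negative eigenvalues. Because $S$ has nonnegative entries, (2.2) can nevertheless be reversed at a larger rank. Set
$$h=\lceil9k/w_1^4\rceil,\qquad\eta=\frac{\varepsilon w_1}{12\mu\sqrt k}.$$

**Lemma 2 (Tail comparison).** *For every network, $\tau_h(S)\le2\tau_k(f(S))/w_1$.*

*Proof.* Let $\tau=\tau_k(f(S))$. Entrywise, $f(S)\ge w_1S\ge0$. Since $\|f(S)\|_2\le1$,
$$w_1^2\|S\|_F^2\le\|f(S)\|_F^2\le k+\tau^2.$$
If $\tau^2\ge k$, this proves the claim.

Otherwise $\|S\|_F^2<2k/w_1^2$, so at most $8k/w_1^4$ eigenvalues of $S$ exceed $w_1/2$ in modulus. Discard these, and also the $k$ eigenvalues with largest $|f(\lambda)|$. At most $h$ are discarded. Each remaining eigenvalue satisfies
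$$|f(\lambda)|\ge w_1|\lambda|-\lambda^2\ge w_1|\lambda|/2,$$
so their squares sum to at most $4\tau^2/w_1^2$. □

Let $\bar f(x)$ be the value of $f$ at the point of $[-1,1]$ nearest to $x$. The passage from spectral to low-rank error below is in the spirit of [13].

**Lemma 3.** *Let $\widetilde S$ be symmetric with $\|S-\widetilde S\|_2\le\eta\,\tau_h(S)$, and put*
$$\widetilde M=\frac{\mathrm{vol}}bD^{-1/2}\bar f(\widetilde S)D^{-1/2},\qquad\widehat M=[\widetilde M]_k. \tag{3.1}$$
*Then $\|M-\widehat M\|_F\le\tau_k(M)+\varepsilon\mathcal B$.*

*Proof.* By Weyl's inequality, clipping the eigenvalues of $\widetilde S$ to $[-1,1]$ moves it by at most $\|S-\widetilde S\|_2$. For two matrices of norm at most 1, telescoping gives $\|Y_1^r-Y_2^r\|_2\le r\|Y_1-Y_2\|_2$. Hence $\|f(S)-\bar f(\widetilde S)\|_2\le2\mu\eta\,\tau_h(S)$, and Lemma 2 yields
$$\|M-\widetilde M\|_2\le4\mu\eta\mathcal B/w_1=\varepsilon\mathcal B/(3\sqrt k).$$
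Let $x=\|M-\widehat M\|_F$ and $y=\tau_k(M)$. Expanding $\|\widetilde M-\widehat M\|_F^2\le\|\widetilde M-[M]_k\|_F^2$ gives
$$x^2-y^2\le2\langle\widetilde M-M,\ \widehat M-[M]_k\rangle\le2\sqrt{2k}\,\|M-\widetilde M\|_2\,(x+y),$$
because $\widehat M-[M]_k$ has rank at most $2k$. Thus $x-y\le\varepsilon\mathcal B$. □

## Chapter 4. Event Based Update Schemes

In this chapter, we maintain a matrix $\widetilde S$ as required by Lemma 3. The stored state is always a function of the current network and the random choices, so errors cannot accumulate.

### 4.1 Rounding and Sketching

We use the standard device of rounding with a random offset. For $\theta>0$ and $\xi$ uniform on $[0,1)$, let
$$\operatorname{rd}_\theta(x)=\theta\lfloor x/\theta+\xi\rfloor.$$
Each offset is drawn once and kept for the whole stream.

**Lemma 4.** *We have $|\operatorname{rd}_\theta(x)-x|<\theta$ and $\mathbb E\operatorname{rd}_\theta(x)=x$. Moreover,*
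$$\mathbb E|\operatorname{rd}_\theta(x)-\operatorname{rd}_\theta(y)|=|x-y|,\qquad\Pr[\operatorname{rd}_\theta(x)\ne\operatorname{rd}_\theta(y)]\le|x-y|/\theta.$$

*Proof.* The first two claims are immediate. The third follows from monotonicity and unbiasedness. Distinct values differ by at least $\theta$, which gives the last. □

The two-sided sketch below is from [7, 14], and its analysis follows [15]. We need two facts about a standard Gaussian matrix $G$ with $c$ columns. Each fails with probability at most $e^{-t^2/2}$.

- If $G$ has $a\ge c$ rows, then $\sigma_{\min}(G)\ge\sqrt a-\sqrt c-t$ [16].
- For a fixed matrix $Y$, $\|YG\|_2\le\|Y\|_F+(\sqrt c+t)\|Y\|_2$ [15, Propositions 10.1 and 10.3].

**Lemma 5.** *Let $B\in\mathbb R^{n\times n}$ be fixed and $p\ge2h$. Let $\Omega$ and $\Psi$ be independent standard Gaussian matrices with $n$ rows and with $9p$ and $25p$ columns. With probability at least $1-4e^{-p/2}$, the matrix $\widetilde B=B\Omega(\Psi^\top B\Omega)^+\Psi^\top B$ satisfies*
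$$\|B-\widetilde B\|_2\le71\,\tau_h(B)/\sqrt p.$$

*Proof.* Put $\tau=\tau_h(B)$ and $B_2=B-[B]_p$. Then $\|B_2\|_F\le\tau$ and $\|B_2\|_2\le\tau\sqrt{2/p}$. Let $V$ contain the leading $\min(p,n)$ right singular vectors of $B$. With $t=\sqrt p$, the two facts give $\sigma_{\min}(\Omega^\top V)\ge\sqrt p$ and $\|B_2\Omega\|_2\le7\tau$. Therefore
$$B-B\Omega(V^\top\Omega)^+V^\top=B_2-B_2\Omega(V^\top\Omega)^+V^\top,$$
where the last term has rank at most $p$ and spectral norm at most $7\tau/\sqrt p$.

Let $Q$ be an orthonormal basis of the range of $B\Omega$, and let $R=(I-QQ^\top)B$. Multiplying the identity above by $I-QQ^\top$ shows that $\|R\|_2\le9\tau/\sqrt p$ and $\|R\|_F\le8\tau$.

Now condition on $\Omega$. The two facts give $\sigma_{\min}(\Psi^\top Q)\ge\sqrt p$ and $\|\Psi^\top R\|_2\le62\tau$. Since $\Psi^\top Q$ has full column rank, $\widetilde B=Q(\Psi^\top Q)^+\Psi^\top B$. Hence $B-\widetilde B=R-Q(\Psi^\top Q)^+\Psi^\top R$, which has norm at most $71\tau/\sqrt p$. □

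### 4.2 One Step Update

A single edge event changes two whole rows of $S$. We therefore sketch a matrix normalised by rounded degrees, and correct the normalisation exactly afterwards. Define
$$\bar d_i=\exp\big(\operatorname{rd}_{1/3}(\log d_i)\big),\qquad B=\bar D^{-1/2}A\bar D^{-1/2},\qquad W=(\bar DD^{-1})^{1/2},$$
so that $S=WBW$. Take
$$p=\big\lceil\max\{2h,\ (142/\eta)^2,\ 2\log(4/\delta)\}\big\rceil=O\Big(\frac k{w_1^4}+\frac{k\mu^2}{w_1^2\varepsilon^2}+\log\frac1\delta\Big).$$
Each node receives its rows of $\Omega$ and $\Psi$ when it arrives. Besides the network and its degrees, we store
$$X=B\,[\Omega\ \ \Psi],\qquad\Psi^\top B\Omega,\qquad X^\top W^2X,\qquad X^\top W^2D^{-1}X. \tag{4.1}$$
With $\widetilde B$ as in Lemma 5, let $\widetilde S=\frac12W(\widetilde B+\widetilde B^\top)W$, and define $\widehat M$ by (3.1). None of these three matrices is formed explicitly.

**Lemma 6 (One step update).** *After an event of size $z$, the matrices (4.1) can be updated in expected time $O(zp^2)$.*

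*Proof.* At most $z$ entries of $A$ change. Any other entry $B_{ij}$ changes only if it is nonzero and $\bar d_i$ or $\bar d_j$ changes. Let node $i$ be present before and after the event. Its row contains at most $\min(d_i,d_i')$ unchanged nonzero entries of $A$. By Lemma 4, $\bar d_i$ changes with probability at most
$$3|\log d_i'-\log d_i|\le\frac{3|d_i'-d_i|}{\min(d_i,d_i')}.$$
The expected number of changed entries of $B$ is therefore at most $z+6\sum_i|d_i'-d_i|\le7z$. They are found by scanning the affected adjacency lists.

Each changed entry alters one row of $X$. The diagonal matrices $W$ and $D$ change at no more than $z$ nodes. Each of the three small matrices is a sum of one outer product per node, and replacing one such term costs $O(p^2)$. □

### 4.3 Multi-Step Update of the Pre-log Matrix

We can now state the main result.

**Theorem 2 (Multi-step error).** *The scheme uses $O(m+np+p^2)$ words, and processes each event of size $z$ in expected time $O(p^3+zp^2)$. After any number $s$ of events:*

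*(i) the matrix $\widehat M$ has rank at most $k$ and is available as*
$$\boxed{\widehat M=D^{-1/2}WX\,Z\,X^\top WD^{-1/2},}$$
*where $Z$ is a stored $34p\times34p$ matrix, so that any entry can be read in time $O(p^2)$;*

*(ii) with probability at least $1-\delta$,*
$$\boxed{\|L-\log^+\widehat M\|_F\le\|M-\widehat M\|_F\le\tau_k(M)+\varepsilon\mathcal B.} \tag{4.2}$$
*On the streams of Theorem 1, the right-hand side is at most $(1+\varepsilon)\mathcal B\le\frac{1+\varepsilon}\mu R_s$.*

*Proof.* (i) Since $B$ is symmetric, $\widetilde S=(WX)Z_0(WX)^\top$, where $Z_0$ is symmetric and is read off from $(\Psi^\top B\Omega)^+$.

Consider any $Y$ with Gram matrix $G=Y^\top Y$. Then $Y=UG^{1/2}$, where $U=Y(G^{1/2})^+$ is an isometry on the range of $G$. The nonzero eigenpairs of $YZ_0Y^\top$ are thus obtained from those of $G^{1/2}Z_0G^{1/2}$. Consequently, applying a function that vanishes at 0, or truncating to rank $k$, only changes the core $Z_0$. The new core is computed from $G$ in time $O(p^3)$.

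Apply this first to $\bar f$ with $Y=WX$, and then to the truncation with $Y=D^{-1/2}WX$. Both Gram matrices are in (4.1). Together with Lemma 6, this proves (i) and the time bound.

(ii) Condition on the rounding offset. The current matrix $B$ is then fixed and independent of $\Omega$ and $\Psi$. The diagonal entries of $W^2$ lie between $e^{-1/3}$ and $e^{1/3}$. By Lemma 5 and (2.1), with probability at least $1-\delta$,
$$\|S-\widetilde S\|_2\le\frac{71e^{1/3}\tau_h(B)}{\sqrt p}\le\frac{71e^{2/3}\tau_h(S)}{\sqrt p}\le\eta\,\tau_h(S).$$
Lemma 3 and the Lipschitz property of $\log^+$ give (4.2). The last assertion follows from $\tau_k(M)\le\mathcal B$ and Lemma 1. □

No matrix of rank $k$ has pre-log error below $\tau_k(M)$, so the first term of (4.2) is best possible. To make (4.2) hold at all of the first $s$ steps simultaneously, replace $\delta$ by $\delta/s$.

**Remark (Complexity).** For a fixed filter, $\varepsilon$ and $\delta$, an event costs $O(k^3+zk^2)$ in expectation. ATNMF has a further cost of $k^2$ for every node touched since its last restart [6, Section 5.4], although its cost does not depend on the weights.

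If $d_{\max}/d_{\min}\le\varrho$ is known in advance, we may take $\bar D=I$ and multiply $p$ by $\lceil\varrho^2\rceil$. The same proof applies. The network then need not be stored, and the time bound is worst-case and independent of the weights.

### 4.4 Updating without Storing the Network

For arbitrary degrees, a different argument gives subquadratic memory on simple graphs. A large tail can absorb the error of edge sampling, while a small tail allows the whole graph to be recovered exactly. We use three known results.

- **Low-rank sketch [7].** There are random sign matrices $\Omega_0,\Psi_0$ with $\operatorname{poly}(h,\log(1/\delta))$ columns such that $A\Omega_0$ and $\Psi_0^\top A$ determine, in polynomial time, a matrix $A_0$ with $\|A-A_0\|_F\le2\tau_h(A)$ with probability $1-\delta$.
- **CountSketch [17].** There is a random linear sketch of $x\in\mathbb R^N$ with $O(\log(N/\delta))$ rows of $K$ counters. An update changes one counter per row. With probability $1-\delta$, it estimates every coordinate within $3\|x\|_2/\sqrt K$.
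- **Matrix Bernstein [18].** Let $Y$ be a sum of independent, centred, symmetric $n\times n$ matrices $Y_e$ with $\|Y_e\|_2\le a$ and $\|\sum_e\mathbb EY_e^2\|_2\le v$. Then $\Pr[\|Y\|_2\ge t]\le2n\exp(-t^2/(2v+2at/3))$.

**Theorem 3 (One pass).** *Fix $k$, $\varepsilon$ and the filter, and consider edge insertions and deletions in a simple graph with node labels in $\{1,\dots,n\}$. There is a scheme whose online stage keeps $n^{3/2}\operatorname{polylog}(n/\delta)$ bits and takes worst-case time $\operatorname{polylog}(n/\delta)$ per edge. At any given time, a polynomial-time offline stage returns a matrix $\widehat M$ of rank at most $k$ that satisfies (4.2) with probability at least $1-\delta$.*

*Proof.* We keep the degrees exactly. By Lemma 3 it suffices to find $\widetilde S$ with $\|S-\widetilde S\|_2\le\eta\tau_h(S)$. We run two procedures with independent sketches. Their total failure probability is $O(\delta)$, and we rescale $\delta$ at the end.

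*Exact recovery.* Keep the low-rank sketch, and a CountSketch of the entries of $A$ with $K=\lceil200n^{3/2}\rceil$. Offline, compute $A_0$ and, by linearity, the CountSketch of $A-A_0$. Add the estimated entries to $A_0$ and round to integers, obtaining $A^*$.

If $\tau_h(S)\le n^{-1/4}$, then (2.1) gives $\tau_h(A)\le n^{3/4}$. Each entry is then estimated within $6/\sqrt{200}<1/2$, so $A^*=A$.

To test whether $A^*=A$, also keep $AG$ for a uniform $0/1$ matrix $G$ with $\lceil\log_2(1/\delta)\rceil$ columns, and compare it with $A^*G$. This is Freivalds' test, which a wrong $A^*$ passes with probability at most $\delta$.

*Sampling.* Let $q=\lceil\log(n/\delta)\rceil$ and $\ell=\lceil C_0q\sqrt n/\eta^2\rceil$, where $C_0$ is a large absolute constant. Let $J=\lceil\log_2n\rceil$. Give the unordered node pairs $2q$-wise independent labels $u_{ij}$, uniform on $\{1,\dots,2^J\}/2^J$. For each node $i$ and each level $0\le l\le J$, keep a CountSketch of
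$$\big(A_{ij}\mathbf 1[u_{ij}\le2^{-l}]\big)_j$$
with $K=200\ell$ and failure probability $\delta/n$.

Offline, let $\pi_i$ be the least $2^{-l}$ that is at least $\min(1,\ell/d_i)$. The vector of node $i$ at this level has at most $2\ell$ ones in expectation. If it has at most $4\ell$ ones, rounding the estimates recovers it exactly. Once these vectors are recovered, we know all edges with $u_{ij}\le\pi_{ij}:=\max(\pi_i,\pi_j)$, and can form
$$S^*_{ij}=S_{ij}\mathbf 1[u_{ij}\le\pi_{ij}]/\pi_{ij}.$$

Write $Y=S^*-S$ as a sum over edges. The summand of an edge is centred. It vanishes if $\pi_{ij}=1$, and otherwise $1/\pi_{ij}\le\min(d_i,d_j)/\ell$. Each summand therefore has norm at most $1/\ell$. The sum of their expected squares is diagonal, with entries at most $\sum_jA_{ij}/(\ell d_i)=1/\ell$.

For fully independent labels, integrating the Bernstein bound gives
$$\mathbb E\operatorname{tr}Y^{2q}\le n\,(C_1\sqrt{q/\ell})^{2q}$$
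for an absolute constant $C_1$, since $\ell\ge q\ge\log n$. This moment is unchanged under $2q$-wise independence. By Markov's inequality,
$$\|Y\|_2\le eC_1\sqrt{q/\ell}\le\eta n^{-1/4}$$
except with probability $ne^{-2q}\le\delta$. In the same way, the number of ones in a selected vector has $2q$-th central moment at most $(C_2\sqrt{q\ell})^{2q}$ for an absolute constant $C_2$. So all these numbers are at most $4\ell$, except with probability $\delta$.

*Combination.* If the test passes, compute $\widetilde S=S$ from $A^*$. Otherwise $\tau_h(S)>n^{-1/4}$, and $\widetilde S=S^*$ is accurate enough. There are $n^{3/2}\operatorname{polylog}(n/\delta)$ integer counters of $O(\log n)$ bits, and each edge changes polylogarithmically many of them. □

## Chapter 5. Maintaining the Embedding

In this chapter, we approximate the logged matrix $L$ directly. This is needed because $\mathcal B$, and hence $R_s$, can be uninformative on sparse networks. The proof of Lemma 2 and the inequality $\|S\|_F^2\ge n/d_{\max}$ give
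$$\mathcal B^2\ge(n/b)^2\,(w_1^2n/d_{\max}-k),$$
whereas $\|L\|_F\le n\log\mathrm{vol}$.

The method samples columns, as in [19, 20]; see [21] for recent static eigenvector bounds. Embeddings built from logged PageRank vectors appear in [22, 23]. Averaging the update cost over a random source is an idea from [10].

### 5.1 General Description

Suppose that $\mathrm{vol}\le v_{\max}$ at all times, where $v_{\max}\ge3$ is known. Put $\nu=\log v_{\max}$, so that $0\le L_{ij}\le\nu$. Set
$$\zeta=\frac{\varepsilon^2}{8\sqrt k},\qquad\rho=\frac\zeta{16\nu},\qquad c=\Big\lceil\frac{2\nu^4}{\zeta^2}\log\frac{2v_{\max}^2}\delta\Big\rceil.$$
Each node receives $c$ independent uniform priorities. The *landmark* $j_a$ is the current node whose $a$-th priority is least. At any given time, the landmarks are independent and uniform.

Let $\bar v=\exp(\operatorname{rd}_\rho(\log\mathrm{vol}))$ and $\theta=\rho/(T\bar v)$. For each landmark $j=j_a$, define
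$$x_0=e_j/d_j,\qquad x_r=\operatorname{rd}_\theta(Px_{r-1}),\qquad C_{ia}=\log^+\Big(\frac{\bar v}b\sum_{r=1}^Tw_rx_r(i)\Big).$$
Here $e_j$ is a coordinate vector. The offsets for the volume and for the $T$ levels are independent.

The vectors $x_r$ are nonnegative. Since $P$ is stochastic, Lemma 4 gives $\mathbb E[x_r\mid j,\bar v]=P^rx_0$ and $\|x_r-P^rx_0\|_\infty\le r\theta$. Rounding the vectors and rounding the volume therefore each move $C_{ia}$ by at most $\rho$, so
$$|C_{ia}-L_{ij_a}|\le2\rho\quad\text{for all }i,a. \tag{5.1}$$

Let $\Gamma=C/\sqrt{nc}$. Among its $k$ leading singular values $\hat s_l$, keep those with $\hat s_l^2\ge2\zeta/\sqrt k$, and let $\widehat U\widehat\Sigma\widehat V^\top$ be the corresponding truncated SVD. Let $C_J$ be the $c\times c$ matrix whose $a$-th row is row $j_a$ of $C$. The outputs are
$$\widehat E=\sqrt n\,\widehat U\widehat\Sigma^{1/2},\qquad\widehat L=n\,\widehat U\widehat\Sigma^{-1}\widehat V^\top N,\qquad\text{where }N=C_J\Gamma^\top/c.$$

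### 5.2 Online Update

We store the network, the vectors $x_r$ and $Ax_r$, the sums $\sum_rw_rx_r$, and the matrices $C$ and $C^\top C$. Let $\kappa\ge1$ bound the ratio $\mathrm{vol}/(nd_{\min})$ before and after the event considered.

**Lemma 7.** *These quantities can be updated in expected time $O(c^2T^3\kappa z/\rho)$.*

*Proof.* Primes denote values after the event. All vectors are taken to be zero at absent nodes.

First suppose that $\bar v$ and a given landmark $j$ do not change. Put $\psi_r=\sum_id_i'|x_r'(i)-x_r(i)|$. For any vectors $x,x'$,
$$d_i'\big[(P'x')_i-(Px)_i\big]=\big(A'(x'-x)\big)_i+\big((A'-A)x\big)_i-(d_i'-d_i)(Px)_i.$$
Take absolute values and sum over $i$. Lemma 4 and the symmetry of $A'$ give
$$\mathbb E\psi_r\le\mathbb E\psi_{r-1}+\sum_{i,l}|A'_{il}-A_{il}|\big[(P^{r-1}x_0)_l+(P^rx_0)_i\big].$$
Also $\psi_0=|d_j'-d_j|/d_j$. The average of $(P^rx_0)_i=(P^r)_{ij}/d_j$ over $j$ is at most $1/(nd_{\min})$. Hence this case contributes at most $(2r+1)z/(nd_{\min})$ to $\mathbb E\psi_r$.

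Updating $Ax_r$ and $x_{r+1}$ costs $O(z)$, plus the number of edges at nodes where $x_r$ changed. For $r\ge1$ that number is at most $\psi_r/\theta$, because each change is at least $\theta$. The vector $x_0$ changes with probability at most $z/n$, at cost $O(n)$. Summing over levels gives $O(T^3\kappa z/\rho)$ expected operations per landmark. Each changed entry of $C$ costs a further $O(c)$ in $C^\top C$, and there are $c$ landmarks.

In the remaining cases we rebuild the column, at cost $O((T+c)\,\mathrm{vol}')$.

- The value $\bar v$ changes with probability at most $\min\{1,z/(\rho v)\}$, where $v=\min(\mathrm{vol},\mathrm{vol}')$. Since $\mathrm{vol}'\le v+z$, the expected cost per column is $O((T+c)z/\rho)$.
- A landmark changes only when a node is added or removed, and then with probability $1/n^*$, where $n^*$ is the size of the network containing that node. This network has minimum degree at most $z$, so its volume is at most $\kappa zn^*$. The expected cost per column is $O((T+c)\kappa z)$.

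Both costs are within the stated bound. □

### 5.3 Error and Complexity Analysis

Let $E=U_k\Sigma_k^{1/2}$ be the embedding obtained from the exact rank-$k$ SVD of $L$.

**Theorem 4 (Embedding error).** *Each event takes expected time $\kappa z\operatorname{poly}(k,T,1/\varepsilon,\log(v_{\max}/\delta))$. Afterwards, any row of $\widehat E$ or entry of $\widehat L$ can be read in time $O(ck)$. At any given time, with probability at least $1-\delta$:*

*(i) $\widehat L$ has rank at most $k$, and*
$$\boxed{\|L-\widehat L\|_F^2\le\tau_k(L)^2+\varepsilon^2n^2;}$$

*(ii) if $\gamma:=(\sigma_k(L)-\sigma_{k+1}(L))/n\ge\varepsilon$, then for all nodes $i,i'$,*
$$\boxed{\big|(\widehat E\widehat E^\top-EE^\top)_{ii'}\big|\le6\nu^2\varepsilon^2/\gamma^3.}$$

*Proof.* The matrices $\widehat V$, $\widehat\Sigma$ and $\widehat V^\top C_J$ are computed from $C^\top C$ and $C_J$ in time $O(c^3)$, and $\widehat U=\Gamma\widehat V\widehat\Sigma^{-1}$. With Lemma 7 this gives the time bounds.

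By Hoeffding's inequality and $n\le v_{\max}$, with probability at least $1-\delta$ every average $c^{-1}\sum_aL_{ij_a}L_{i'j_a}$ is within $\zeta/2$ of $(L^2)_{ii'}/n$. By (5.1), replacing $L$ by $C$ changes this average by at most $8\rho\nu=\zeta/2$. Put
$$K=L/n,\qquad H=K^2,\qquad\widehat H=\Gamma\Gamma^\top,\qquad\Delta=\widehat H-H.$$
We have shown that
$$|\Delta_{ii'}|\le\zeta/n\ \text{ for all }i,i',\qquad\text{so}\qquad\|\Delta e_i\|_2\le\zeta/\sqrt n,\quad\|\Delta\|_F\le\zeta. \tag{5.2}$$

(i) Consider the number $(L^2)_{j_ai}/n$. By (5.2), $\sqrt{nc}\,N_{ai}$ is within $\zeta$ of it. By (5.1), $\sqrt{nc}\,(\Gamma^\top K)_{ai}$ is within $2\rho\nu\le\zeta$ of it. Hence $\|N-\Gamma^\top K\|_F\le2\zeta$.

Let $\Pi=\widehat U\widehat U^\top$. Since $\Pi K=\widehat U\widehat\Sigma^{-1}\widehat V^\top\Gamma^\top K$, Pythagoras' theorem gives
$$\|K-\widehat L/n\|_F^2\le\operatorname{tr}H-\operatorname{tr}(\Pi H)+\frac{4\zeta^2}{2\zeta/\sqrt k}.$$
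Let $\Pi_*$ project onto $k$ leading eigenvectors of $H$. The squared singular values discarded by the threshold sum to at most $2\sqrt k\zeta$, so
$$\operatorname{tr}(\Pi\widehat H)\ge\operatorname{tr}(\Pi_*\widehat H)-2\sqrt k\zeta.$$
Replacing $\widehat H$ by $H$ changes each of these traces by at most $\sqrt k\zeta$. Altogether,
$$\|K-\widehat L/n\|_F^2\le\tau_k(K)^2+6\sqrt k\zeta\le\tau_k(K)^2+\varepsilon^2.$$

(ii) Let $(s_l^2,u_l)$ and $(\hat s_l^2,\hat u_l)$ be complete eigensystems of $H$ and $\widehat H$, in nonincreasing order. Weyl's inequality gives $|\hat s_l-s_l|\le\sqrt\zeta<\gamma/2$. In particular $\hat s_k>\gamma/2$, so the threshold discards nothing.

Put $\phi_l=s_l^{-3}$ for $l\le k$ and $\phi_l=0$ otherwise, and let $\Phi=\sum_l\phi_lu_lu_l^\top$. Define $\hat\phi_l$ and $\widehat\Phi$ likewise. Then
$$\frac{\widehat E\widehat E^\top-EE^\top}n=\widehat H\widehat\Phi\widehat H-H\Phi H=\Delta\widehat\Phi\widehat H+H\Phi\Delta+H(\widehat\Phi-\Phi)\widehat H. \tag{5.3}$$
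We have $\|H^{1/2}e_i\|_2\le\nu/\sqrt n$ and $\|\widehat H^{1/2}e_i\|_2\le2\nu/\sqrt n$. Also $\|\widehat\Phi\widehat H^{1/2}\|_2\le4/\gamma^2$ and $\|H^{1/2}\Phi\|_2\le1/\gamma^2$. By (5.2), the first two terms on the right of (5.3) contribute at most $9\nu\zeta/(\gamma^2n)$ to each entry.

For the third term, let $Y=H^{1/2}(\widehat\Phi-\Phi)\widehat H^{1/2}$. Then
$$u_l^\top Y\hat u_{l'}=s_l\hat s_{l'}(\hat\phi_{l'}-\phi_l)\,u_l^\top\hat u_{l'},\qquad u_l^\top\Delta\hat u_{l'}=(\hat s_{l'}^2-s_l^2)\,u_l^\top\hat u_{l'}.$$
We compare the moduli of the two coefficients. Write $\{x,y\}=\{s_l,\hat s_{l'}\}$ with $x\ge y$.

- If $l,l'\le k$, then $x,y\ge\gamma/2$. Both coefficients vanish if $x=y$. Otherwise their ratio is $\frac{x^2+xy+y^2}{x^2y^2(x+y)}\le\frac{x+y}{x^2y^2}\le16/\gamma^3$.
- If exactly one index is at most $k$, then $x-y\ge\gamma/2$, and the ratio is $\frac y{x^2(x^2-y^2)}\le8/\gamma^3$.
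- If $l,l'>k$, the first coefficient is zero.

Hence $\|Y\|_F\le16\zeta/\gamma^3$, and the third term contributes at most $32\nu^2\zeta/(\gamma^3n)$ to each entry. Since $\gamma\le\nu$, each entry of $\widehat E\widehat E^\top-EE^\top$ has modulus at most $41\nu^2\zeta/\gamma^3\le6\nu^2\varepsilon^2/\gamma^3$. □

**Remark (Scope).** Part (i) says nothing when $\|L\|_F\le\varepsilon n$, but it is informative in cases where $\mathcal B$ is not. Fix $k\ge5$ and take $k$ disjoint copies of a regular graph of bounded degree whose nontrivial walk eigenvalues have modulus at most $1/2$. Let $b=1$, and use the uniform filter with $T=2\lceil\log_2n\rceil$. Within a copy, $(P^r)_{ij}\ge k/(2n)$ for $r>T/2$. Hence $\sigma_k(L)\ge(n/k)\log(k/4)$ and $\kappa=1$, while $\mathcal B=\Omega(n^{3/2}/\log n)$.

## Chapter 6. Memory Lower Bounds

In this chapter, we show that the exponent $3/2$ in Theorem 3 is optimal. Memory means the number of bits kept between events, and random bits are free.

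**Theorem 5.** *Fix the filter. Consider a scheme that processes insertions on at most $n$ nodes and then outputs a matrix $\widehat M$, of any rank, that meets the stated guarantee with probability at least $2/3$.*

*(i) For $k\ge6$, the guarantee $\|M-\widehat M\|_F\le2\mathcal B$ requires $\Omega(n^{3/2})$ bits on simple graphs, and $\Omega(n^2)$ bits with integer weights of size $O(n)$.*

*(ii) For $k\ge10$ and $w_3>0$, the guarantee $\|M-\widehat M\|_F\le2\tau_k(M)$ requires $\Omega(n^2)$ bits, even on simple graphs.*

*Proof.* In each part we encode independent uniform bits as edges and save the memory state. We then decode by continuing the stream from that state in different ways. If the expected fraction of correctly decoded bits is at least $0.6$, Fano's inequality shows that the state has at least $1-H_2(0.6)>0$ bits per encoded bit, where $H_2$ is the binary entropy.

We append the volume to the state, at a cost of $O(\log n)$ bits. This lets us divide $M$, $\widehat M$ and $\mathcal B$ by $\mathrm{vol}/b$ throughout.

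(i) Choose integers $d,N,W$ such that $d$ divides $N$ and
$$N\ge16d/w_1,\qquad Q:=NW\ge40960\,d^2/w_1^2.$$
Take $N$ left and $N$ right nodes, all joined to a set of $d$ hubs. Split them into $N/d$ blocks with $d$ nodes on each side. Encode $Nd$ bits as the left–right edges inside the blocks.

To decode the row of a left node $i$, let $J$ be the right side of its block. Insert $N$ further hubs, joined with weight $W$ to every left and right node outside $\{i\}\cup J$. Those nodes now have degree at least $Q$. The nodes of $\{i\}\cup J$ have degree in $[d,2d]$, and $d_{\min}\ge d$.

The edges at the two sets of hubs and the encoded edges at $i$ form three complete bipartite graphs, of total rank at most 6. Of the other edges, at most $d^2$ meet $J$, and at most $Nd$ do not. Thus
$$\tau_6(S)^2\le2\Big(\frac{d^2}{dQ}+\frac{Nd}{Q^2}\Big)\le\frac{4d}Q.$$
By (2.2), the guarantee implies $\|M-\widehat M\|_F^2\le16/(dQ)$.

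Let $j\in J$. If $A_{ij}=1$, then $M_{ij}\ge w_1/(4d^2)$. If $A_{ij}=0$, every neighbour of $j$ has degree at least $N$, so
$$M_{ij}\le1/(Nd)\le w_1/(16d^2).$$
Decode by comparing $\widehat M_{ij}$ with $w_1/(8d^2)$. A wrong bit needs an error of at least $w_1/(16d^2)$, so at most $4096d^3/(w_1^2Q)\le d/10$ bits of the row are wrong. The expected correct fraction is at least $\frac23\cdot\frac9{10}=0.6$.

There are $3N+d$ nodes. Taking $W=1$ and $d=\Theta(\sqrt N)$ gives the first bound. Taking $d=\Theta(N)$ and $W=\Theta(N)$ gives the second.

(ii) Encode $(N-1)^2$ bits in an $N\times N$ bipartite graph whose first row and column are all ones. To decode the bit $A_{ij}$, attach $N$ leaves to $i$ and $N$ leaves to $j$. Then insert $QN$ hubs joined to the other $2N-2$ original nodes, where now $Q=\lceil4(T+6)/w_3\rceil$.

The edges at the hubs, at $i$ and at $j$ have total rank at most 6, so $\tau_6(S)\le\sqrt2/Q$. Leaves with a common neighbour have equal rows in $M$, so the leaf rows and columns account for rank at most 4. All other nodes have degree at least $N$. By (2.1) and (2.2),
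$$\tau_{10}(M)\le\sqrt2/(QN).$$

The $N\times N$ block of $M$ between the two sets of leaves is constant. If $A_{ij}=1$, its value is at least $w_3/(4N^2)$. If $A_{ij}=0$, a walk from a leaf of $i$ first enters $j$ from a node of degree at least $QN$. It therefore reaches $j$ within $T$ steps with probability at most $T/(QN)$, and the value is at most $T/(QN^2)$.

Under the guarantee, the mean of $\widehat M$ over this block differs from that value by less than $3/(QN^2)$. By the choice of $Q$, this determines $A_{ij}$. The network has $(Q+4)N$ nodes, which proves the claim. □

In particular, for fixed $k\ge6$, a scheme that keeps $O(nk)$ numbers of polylogarithmic precision cannot match the static pre-log bound on all networks.

## Chapter 7. Conclusion and Future Work

In the model of Section 2.1, the accumulating bound of ATNMF can be replaced by $\tau_k(M)+\varepsilon\mathcal B$, at an expected cost per event that does not grow with the network or the stream. On simple graphs, for fixed parameters with $k\ge6$, the pre-log guarantee needs $n^{3/2}$ bits of online memory up to logarithmic factors.

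Several questions remain. Our lower bounds concern the pre-log error, and a guarantee for the logged error alone might need less memory. We do not know whether the error $(1+\varepsilon)\tau_k(M)$ can be maintained with fast updates and queries when the network is stored. Filters with $w_1=0$, and streams that react to earlier outputs, are also not covered.
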